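\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\St}{\mathcal{V}_{n,p}}
\newcommand{\Op}{\mathcal{V}_{p,p}}
\newcommand{\ML}{\mathcal{ML}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\bm{d}}
\newcommand{\hyp}{{}_0F_1\left(\frac n2,\frac{D^2}{4}\right)}
\newcommand{\qedwhite}{\hfill$\Box$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}

\title{A Short Proof of Propriety for Conjugate Priors\\ on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Sengupta et al.\ that the joint
conjugate prior for the Matrix Langevin distribution is proper when its modal
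parameter has spectral norm below one, and improper when the norm exceeds one.
The prior kernel is written as a negative power of a single expectation, and
both conclusions are read from the signs in its exponent. No preparatory
lemma, matrix decomposition or change of variables is needed. The same argument
characterizes the proper conditional conjugate priors. As an application, weak
and strong posterior consistency for finite mixtures are established directly,
with an exponential bound.

\medskip\noindent
\textbf{Keywords and phrases:} Conjugate prior, Matrix Langevin distribution,
Mixture model, Posterior consistency, Stiefel manifold.
\end{abstract}

\section{Introduction}

Orthonormal frames arise as data whenever an orientation is recorded, as with
the orbit of a comet or the principal axes of a diffusion tensor. Their sample
space is the Stiefel manifold, and the standard model there is the Matrix
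Langevin ($\ML$) distribution \citep{Downs,Khatri,Chikuse}. Its normalizing
constant is a hypergeometric function of matrix argument. This function
reappears in the denominator of a conjugate prior, so a Bayesian analysis must
first decide for which hyperparameters the prior is integrable.

For natural exponential families, \citet{DY} answered this question in terms
of the convex hull of the support, and \citet{HG} worked out the answer for the
natural parameter of the $\ML$ distribution. \citet{S17} placed their prior on
the singular vectors and singular values of that parameter instead, which
changes the reference measure. Their Theorem~1, on which their framework rests,
locates the threshold for propriety at spectral norm one.

The work closest to ours is the proof of that theorem. It draws on four
lemmas: upper and lower bounds for the hypergeometric function, a bound on the
diagonal of a matrix, and a bound on the prior kernel. For divergence it goes on
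to take a singular value decomposition of the hyperparameter, change variables
on two manifolds, and control a matrix product by a perturbation estimate. The
later treatment by \citet{P20} retains the four lemmas. One could start from
the Diaconis--Ylvisaker theorem instead, but one would then need that theorem,
the convex hull of the Stiefel manifold, and an argument to remove a Jacobian.

Our proof keeps the numerator and the denominator of the kernel together, in
Equation~\ref{eq:key}. Divergence then needs no estimate: one scalar inequality
makes the kernel nondecreasing in one coordinate. Convergence follows by
restricting the expectation to an event of positive probability. That device
is not new. It appears in \citet{DY} and in Lemma~3 of \citet{S17}, and we only
choose the event so that the accompanying matrix estimates disappear.

In summary, we prove (i) the propriety theorem for the joint prior, (ii) its
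counterpart for the conditional prior, and (iii) posterior consistency for
finite mixtures. These are Theorems~1, 2 and 5--6 of \citet{S17}, each in its
original generality. Item (i) is the main result. For (iii) we adapt the
square-root method of \citet{Walker}.

Section~\ref{sec:ml} recalls the distribution. Section~\ref{sec:prior} contains
the main proof, and Section~\ref{sec:mix} applies it to mixtures. We close with
a brief discussion in Section~\ref{sec:disc}.

\paragraph{Notational Convention}
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\St=\{X\in\R^{n\times p}:X^TX=\mathbf I_p\}$, where $n\ge p\ge1$.
\item $\widetilde{\mathcal V}_{n,p}$ = Elements of $\St$ whose first row is positive.
\item $\R_+^p=(0,\infty)^p$ and $\mathcal S_p=\{\bd\in\R_+^p:d_1>\dots>d_p\}$.
\item $D=\mathrm{diag}(\bd)$ and $\etr(A)=\exp(\tr A)$.
\item $\mu$ = Normalized Haar measure, on $\St$ or on $\Op$.
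\item $\|\cdot\|_2$ = Spectral norm; $|\cdot|_1$ = Sum of the absolute values of all entries.
\end{itemize}

\section{$\ML$ distribution and its normalizing constant}
\label{sec:ml}

The manifold $\St$ is compact, and the orthogonal group acts on it transitively
and preserves $\mu$. Hence \emph{every nonempty open set has positive measure},
because finitely many of its images cover $\St$. The same holds on
$\St\times\Op$, where such a set contains a product of nonempty open sets.

The $\ML$ density with parameter $F\in\R^{n\times p}$, relative to $\mu$, is
\begin{equation}\label{eq:ml}
f_{\ML}(X;F)=\frac{\etr(F^TX)}{\int_{\St}\etr(F^TY)\,d\mu(Y)} .
\end{equation}
For $F=MDV^T$ with $M\in\St$ and $V\in\Op$, invariance of $\mu$ shows that the
denominator depends on $D$ alone. It is denoted by $\hyp$ \citep{Khatri}.
Taking $M=[\mathbf I_p,\mathbf 0]^T$ and $V=\mathbf I_p$ gives
\begin{equation}\label{eq:hyp}
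\hyp=\E\exp\Big(\sum_{j=1}^p d_jU_{j,j}\Big),\qquad U\sim\mu\text{ on }\St .
\end{equation}
The reader may take Equation~\ref{eq:hyp} as the definition of this function.

\section{Conjugate priors for $\ML$ distribution}
\label{sec:prior}

\subsection{Prior construction}

The following two classes are due to \citet{S17}. In both, $\nu>0$.

\begin{defn}
For $\Psi\in\R^{n\times p}$, the joint modified Diaconis--Ylvisaker (JMDY)
prior on $\St\times\R_+^p\times\Op$ has kernel
\[
g(M,\bd,V;\nu,\Psi)=\frac{\etr(\nu\,VDM^T\Psi)}{\left[\hyp\right]^{\nu}} .
\]
\end{defn}

\begin{defn}
For $\bm\eta\in\R^p$, the independent modified Diaconis--Ylvisaker (IMDY) prior
on $\R_+^p$ has kernel
\[
g(\bd;\nu,\bm\eta)=\frac{\exp(\nu\,\bm\eta^T\bd)}{\left[\hyp\right]^{\nu}} .
\]
\end{defn}

In the joint case put $\eta_j=m_j^T\Psi v_j$, where the unit vectors $m_j$ and
$v_j$ are the $j$-th columns of $M$ and $V$. Then
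$\tr(VDM^T\Psi)=\sum_jd_j\eta_j$, so by Equation~\ref{eq:hyp} both kernels have
the form
\begin{equation}\label{eq:key}
g=\bigg[\E\exp\Big(\sum_{j=1}^p d_j\,(U_{j,j}-\eta_j)\Big)\bigg]^{-\nu}.
\end{equation}

\subsection{Propriety of the JMDY and IMDY classes}

\begin{theorem}\label{thm:joint}
Let $n\ge p$, $\Psi\in\R^{n\times p}$ and $\nu>0$. The integral
\[
\int_{\St}\int_{\Op}\int_{\R_+^p}g(M,\bd,V;\nu,\Psi)\;d\bd\;d\mu(V)\;d\mu(M)
\]
\begin{enumerate}[(a)]
\item is finite if $\|\Psi\|_2<1$,
\item is infinite if $\|\Psi\|_2>1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:joint}.}

\paragraph{$(a)$}
Let $r=\|\Psi\|_2$, so that $\eta_j\le r$ for all $j$, and fix $s\in(r,1)$. The
event $\{\min_jU_{j,j}>s\}$ is open and contains $[\mathbf I_p,\mathbf 0]^T$,
so it has probability $q>0$. Restricting the expectation in
Equation~\ref{eq:key} to this event gives
\begin{equation}\label{eq:tail}
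g\le q^{-\nu}\exp\Big(-\nu(s-r)\sum_{j=1}^pd_j\Big).
\end{equation}
The right side is free of $M$ and $V$, and its integral is
$q^{-\nu}[\nu(s-r)]^{-p}<\infty$.

\paragraph{$(b)$}
Since $m_1$ and $v_1$ can be any unit vectors, the maximum of
$\eta_1=m_1^T\Psi v_1$ is $\|\Psi\|_2>1$. The open set $\{(M,V):\eta_1>1\}$ is
therefore nonempty and has positive measure. On this set
$U_{1,1}-\eta_1\le0$ for every $U$, so Equation~\ref{eq:key} shows that $g$ is a
positive nondecreasing function of $d_1$. Its integral in $d_1$ is thus
infinite, whatever the other coordinates of $\bd$. Tonelli's theorem completes
the proof. \qedwhite

\paragraph{Remark for Theorem~\ref{thm:joint}.}
Both conclusions persist on the identifiable parameter space
$\widetilde{\mathcal V}_{n,p}\times\mathcal S_p\times\Op$. On $\mathcal S_p$
the variable $d_1$ still ranges over a half-line, which is all that part (b)
uses. The sign changes $(m_j,v_j)\mapsto(-m_j,-v_j)$ preserve $g$ and the
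measure, so restricting $M$ to $\widetilde{\mathcal V}_{n,p}$ only divides the
integral by $2^p$.

\begin{theorem}\label{thm:indep}
Let $n\ge p$, $\bm\eta\in\R^p$ and $\nu>0$. Then
$\int_{\R_+^p}g(\bd;\nu,\bm\eta)\,d\bd<\infty$ if and only if $\max_j\eta_j<1$.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:indep}.}

If $r=\max_j\eta_j<1$, Equation~\ref{eq:tail} holds with this $r$, by the same
argument. If some $\eta_j\ge1$, then $U_{j,j}-\eta_j\le0$, so $g$ is positive
and nondecreasing in $d_j$ and its integral is infinite. \qedwhite

\section{Application to mixtures of $\ML$ distributions}
\label{sec:mix}

Equation~\ref{eq:tail} shows that the priors have exponential tails. In this
section we use those tails to obtain posterior consistency.

\subsection{Mixture model}

Fix the number of components $C$. Let $\Xi$ be the set of all
$\xi=\{(M_c,\bd_c,V_c,\pi_c)\}_{c=1}^C$ with
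$(M_c,\bd_c,V_c)\in\widetilde{\mathcal V}_{n,p}\times\mathcal S_p\times\Op$,
$\pi_c>0$ and $\sum_c\pi_c=1$. The mixture density is
\[
f_\xi(X)=\sum_{c=1}^C\pi_c\,f_{\ML}(X;F_c),\qquad F_c=M_cD_cV_c^T .
\]
As in \citet{S17}, the weights have a $\mathrm{Dir}(\alpha_1,\dots,\alpha_C)$
prior with all $\alpha_c>0$. Independently, each $M_c$ and $V_c$ has an $\ML$
prior and each $\bd_c$ has a proper IMDY prior. We also allow $(M_c,\bd_c,V_c)$
to have a JMDY prior with $\|\Psi_c\|_2<1$. Let $\Pi$ be the resulting prior,
normalized on $\Xi$. Its density is positive, so every nonempty open subset of
$\Xi$ has positive prior mass.

Given independent observations $X_1,X_2,\dots$ from $f_{\xi_0}$, where
$\xi_0\in\Xi$, the posterior is
\[
\Pi_N(A)=\frac{\int_AR_N\,d\Pi}{\int_\Xi R_N\,d\Pi},\qquad
R_N(\xi)=\prod_{i=1}^N\frac{f_\xi(X_i)}{f_{\xi_0}(X_i)} .
\]

\subsection{Weak and strong posterior consistency}

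Let $h(\xi)=\big[\int(\sqrt{f_\xi}-\sqrt{f_{\xi_0}})^2d\mu\big]^{1/2}$. A
Hellinger neighborhood of $\xi_0$ is a measurable set containing
$\mathcal W_\epsilon=\{h<\epsilon\}$ for some $\epsilon>0$. A weak neighborhood
is a measurable set containing a finite intersection of sets
$\{\xi:|\int\phi\,(f_\xi-f_{\xi_0})\,d\mu|<\epsilon\}$, with $\phi$ bounded and
continuous. We work in the coordinates
\[
u(\xi)=(F_1,\dots,F_C,\log\pi_1,\dots,\log\pi_C)\in\R^L,\qquad L=C(np+1).
\]

\begin{lemma}\label{lem:u}
The map $u$ has the following properties.
\begin{enumerate}[(a)]
\item $f_\xi\le\exp\big(2|u(\xi)-u(\xi')|_1\big)\,f_{\xi'}$ for all $\xi,\xi'\in\Xi$.
\item $\int_\Xi\exp(a|u|_1)\,d\Pi<\infty$ for some $a>0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:u}.}

\paragraph{$(a)$}
The entries of a matrix in $\St$ lie in $[-1,1]$. Replacing $F_c'$ by $F_c$
therefore changes the logarithms of the numerator and of the denominator in
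Equation~\ref{eq:ml} by at most $|F_c-F_c'|_1$ each. The logarithm of the weight
changes by $|\log\pi_c-\log\pi_c'|$. So the inequality holds for each term of
the mixture, and hence for the sum.

\paragraph{$(b)$}
Each entry of $F_c$ is at most $\tr D_c$ in absolute value, so
$\exp(a|u|_1)\le\prod_c\pi_c^{-a}\exp(anp\tr D_c)$. By Equation~\ref{eq:tail}
and the boundedness of $\ML$ densities, the prior density is at most a constant
times $\prod_c\pi_c^{\alpha_c-1}\exp(-b\tr D_c)$ for some $b>0$. The product of
these two bounds is integrable when $a<\min\{\alpha_1,\dots,\alpha_C,b/(np)\}$.
\qedwhite

\begin{theorem}[Weak and strong consistency]\label{thm:cons}
For every $\xi_0\in\Xi$ and $\epsilon>0$ there is a finite $K$ such that
\begin{equation}\label{eq:rate}
\E\,\Pi_N(\mathcal W_\epsilon^c)\le K e^{-N\epsilon^2/4}\qquad\text{for all }N.
\end{equation}
Moreover, $\Pi_N(\mathcal U^c)\to0$ almost surely for every Hellinger or weak
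neighborhood $\mathcal U$ of $\xi_0$.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:cons}.}

Put $\delta=\epsilon^2/8$. The set $B=\{\xi:|u(\xi)-u(\xi_0)|_1<\delta\}$ is
open and nonempty, so $\Pi(B)>0$. Partition $\mathcal W_\epsilon^c$ into the
cells
\[
A_k=\Big\{\xi\in\mathcal W_\epsilon^c:\
u(\xi)\in\tfrac{\delta}{L}\big(k+[0,1)^L\big)\Big\},\qquad k\in\mathbb Z^L,
\]
and fix a point $\xi_k$ in each nonempty cell. On $A_k$ we have
$|u|_1\ge\delta|k|_1/L-\delta$. By Lemma~\ref{lem:u}(b) and Markov's inequality,
$\Pi(A_k)$ decays exponentially in $|k|_1$. Hence
$K:=\sum_k\sqrt{\Pi(A_k)/\Pi(B)}$ is finite.

Lemma~\ref{lem:u}(a) gives $R_N\ge e^{-2N\delta}$ on $B$ and
$R_N\le e^{2N\delta}R_N(\xi_k)$ on $A_k$. A probability is at most its square
root, so
\[
\Pi_N(A_k)\le\sqrt{\Pi_N(A_k)}
\le e^{2N\delta}\sqrt{\frac{\Pi(A_k)}{\Pi(B)}}\;\sqrt{R_N(\xi_k)} .
\]
By independence,
\[
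\E\sqrt{R_N(\xi_k)}=\Big(\int\sqrt{f_{\xi_k}f_{\xi_0}}\,d\mu\Big)^N
=\Big(1-\tfrac12h(\xi_k)^2\Big)^N\le e^{-N\epsilon^2/2}.
\]
Taking expectations and summing over the nonempty cells proves
Equation~\ref{eq:rate}.

It follows that $\sum_N\Pi_N(\mathcal W_\epsilon^c)$ has finite mean, so its
terms tend to zero almost surely. Finally, the Cauchy--Schwarz inequality gives
$|\int\phi\,(f_\xi-f_{\xi_0})\,d\mu|\le2h(\xi)\sup|\phi|$, so every weak
neighborhood is also a Hellinger neighborhood. \qedwhite

\paragraph{Remark for Theorem~\ref{thm:cons}.}
Summability of the square roots of prior masses is the criterion of
\citet{Walker}. Lemma~\ref{lem:u}(a) lets us use it without his martingale
argument. \citet{S17} argue in the opposite direction. They obtain weak
consistency from \citet{Schwartz}, and pass to Hellinger consistency through a
test function that depends on $\xi$. That passage needs further justification,
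since Schwartz's weak consistency theorem concerns finitely many test functions
fixed in advance. For the passage from weak to Hellinger convergence in finite
mixtures, see \citet[Section~4.4]{BFW}. The proof above needs neither step.

\section{Discussions and Future directions}
\label{sec:disc}

The hypergeometric function enters the proof of propriety through only two
facts about a uniform frame. Its diagonal entries never exceed one, and with
positive probability they are all as close to one as we wish. The first fact
gives divergence. The second gives convergence, together with the tail bound
used for mixtures.

Like the original statement, Theorem~\ref{thm:joint} does not address
$\|\Psi\|_2=1$. In that case there is no room to choose $s$ in part (a), and the
open set in part (b) is empty. A treatment for general $p$ would have to keep
track of the polynomial factors in the growth of the hypergeometric function,
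which play no role here.

\end{document}
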